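# The critical step size of a projection and contraction method for weighted monotone variational inequalities on $m$ blocks has order $(\log m)/m$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Song and Wang replaced the self-adaptive coefficient of the projection and contraction method by a sequence given in advance. On a product of $m$ convex sets, their update is then unchanged when the blocks of the inner product are reweighted. We determine how far this extends their convergence theorem. Suppose that the problem is solvable, and that the mapping is $L$-Lipschitz in the given norm and monotone on the whole space for unknown block weights. For coefficients at most one, we prove strong convergence with steps of order $(\log m)/(mL)$, whatever the weights are. If the weights have ratio at most $\kappa$, steps of order $(\log\log\kappa)/(L\log\kappa)$ suffice for every $m$. Explicit linear complementarity problems show that both orders are optimal. The same orders are optimal for Tseng's method and for the unconstrained extragradient method. Under the weighted form of the original non-monotone hypotheses, we find the exact threshold for the preassigned coefficients.

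**Keywords:** variational inequality; projection and contraction method; weighted monotonicity; step size; lower bound

**Mathematics Subject Classification:** 47H05, 47J20, 65K15

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $F:H\to H$, the variational inequality problem (VIP) asks for $z\in C$ with

$$\langle F(z),y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $S$.

Several classical methods for (1.1) have the form

$$\begin{cases}\bar y_n=P_C(x_n-\gamma F(x_n)),\\ d_n=x_n-\bar y_n-\gamma(F(x_n)-F(\bar y_n)),\\ x_{n+1}=x_n-\beta_nd_n.\end{cases}\tag{1.2}$$

The choice $\beta_n=1$ is Tseng's method [1], which for $C=H$ is Korpelevich's extragradient method [2]. In He's projection and contraction method [3], $\beta_n$ is a fixed positive multiple of $\langle x_n-\bar y_n,d_n\rangle/\|d_n\|^2$. Zhang and Chu [4] combined He's rule with Malitsky's golden ratio averaging [5].

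In 2025, Xue, Song and Wang [6] replaced the self-adaptive coefficient in [4] by a preassigned sequence, and added an anchor and an Armijo search with parameter $\mu$. They proved strong convergence under a condition weaker than pseudomonotonicity. Their basic step is a relaxed Tseng step, for which Boţ, Sedlmayer and Vuong [7] had allowed relaxation factors below $2/(1+\mu)$.

Preassigning $\beta_n$ removes the inner product from the contraction step. If $C=C_1\times\cdots\times C_m$, the projection is also the same for all inner products $\sum_i r_i\langle x^{(i)},y^{(i)}\rangle$ with $r_i>0$. One may therefore ask whether the method still converges when $F$ is monotone only for weights $r_i$ that the user does not know. Weighted monotonicity goes back to Rosen's work on $m$-person games [8], and it covers linear complementarity problems with diagonally stable matrices.

The usual treatment of weights is to work in the weighted norm. Recent instances are the analysis of harmonic games by Lazarsfeld et al. [9] and that of strongly monotone weighted games by Sharma [10], who also uses the invariance of product projections. For (1.2), this approach requires the Lipschitz constant in the weighted norm. With $\kappa=\max r_i/\min r_i$, norm equivalence bounds that constant by $\sqrt\kappa L$ and leads to $\gamma L<\kappa^{-1/2}$. To our knowledge, the true order of the admissible step has not been determined. Our results are as follows.

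(1) Let the problem be solvable, let $F$ be $L$-Lipschitz and weighted monotone on $H$, and let $\beta_n\le1$. The method of [6] converges strongly if its initial step satisfies
$$\gamma L\le\min\Big\{\mu,\ 10^{-5}\frac{\ln(N+1)}N\Big\},$$
where $N\le\min\{m,1+\log_{16}\kappa\}$ counts the scales of the weights (Theorem 3.1).

(2) The resulting orders $(\ln m)/m$ and $(\ln\ln\kappa)/\ln\kappa$ cannot be improved by any choice of the preassigned sequences (Example 4.1 and Theorem 4.1). They are also the exact orders for Tseng's method and for the unconstrained extragradient method.

(3) Under the weighted form of the hypotheses of [6], the effective coefficient $b_n$ of (3.2) has the exact threshold
$$b^*=\frac{2-\mu(\sqrt\kappa+1/\sqrt\kappa)}{1-\mu^2}.\tag{1.3}$$
The method converges if $\limsup b_n<b^*$ and can diverge if $\liminf b_n>b^*$ (Theorem 3.2 and Example 4.4).

The proof of (1) uses three known ideas: complex interpolation [11], the decrease of the extragradient residual [12, 13], and Willems' available storage [14]. We interpolate to a norm in which a small shift of $F$ is cocoercive. In that norm the correction term of the method is, on average, much smaller than its Lipschitz bound. This gain pays for the return to the weighted norm.

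## 2. Preliminaries

From now on $H=H_1\times\cdots\times H_m$ and $C=C_1\times\cdots\times C_m$, where $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$. For a weight vector $r\in(0,\infty)^m$, put
$$\langle x,y\rangle_r=\sum_{i=1}^m r_i\langle x^{(i)},y^{(i)}\rangle,\qquad\|x\|_r^2=\langle x,x\rangle_r.$$
The absence of a subscript means $r=(1,\dots,1)$.

**Definition 2.1.** (i) $F$ is *$r$-monotone* if $\langle F(x)-F(y),x-y\rangle_r\ge0$ for all $x,y\in H$.

(ii) The *ratio* of $r$ is $\kappa=\max r_i/\min r_i$.

(iii) The *number of scales* $N$ of $r$ is the number of distinct values of $\lfloor\log_{16}(r_i/\min_jr_j)\rfloor$. Thus $N\le\min\{m,1+\log_{16}\kappa\}$.

**Lemma 2.1.** *Let $\rho$ be any weight vector and let $z\in C$.*

*(i) $\langle x-P_Cx,P_Cx-y\rangle_\rho\ge0$ for all $x\in H$, $y\in C$.*

*(ii) $z\in S$ if and only if $\langle F(z),y-z\rangle_\rho\ge0$ for all $y\in C$.*

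*(iii) If $F$ is continuous and $\langle F(y),y-z\rangle_\rho\ge0$ for all $y\in C$, then $z\in S$.*

*Proof.* Since $C$ is a product, the inequalities in (i) and (ii) split into one inequality for each block. For (iii), replace $y$ by $z+t(y-z)$, divide by $t$, let $t\downarrow0$ and use (ii). ∎

**Lemma 2.2.** [15] *Let $t_n\ge0$ and $a_n\in(0,1)$ satisfy $t_{n+1}\le(1-a_n)t_n+a_n\sigma_n$ for large $n$. If $\sum a_n=\infty$ and $\limsup\sigma_n\le0$, then $t_n\to0$.*

**Lemma 2.3.** (Phragmén–Lindelöf) *A bounded continuous function on the strip $0\le\operatorname{Re}z\le1$ that is harmonic inside and nonnegative on the boundary is nonnegative.*

## 3. Main results

Fix a weight vector $r$ with ratio $\kappa$ and $N$ scales. We use the following conditions.

(A1) $S\ne\emptyset$.

(A2) $\langle F(y),y-z\rangle_r\ge0$ whenever $z\in S$ and $y\in C$.

(A3) $\|F(x)-F(y)\|\le L\|x-y\|$ on $H$, where $L>0$.

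(A4) If $z_n\in C$ and $z_n\rightharpoonup z$, then $\langle F(z),z-y\rangle\le\limsup\langle F(z_n),z_n-y\rangle$ for every $y\in C$.

(A5) $F$ is $r$-monotone.

**Remark 3.1.** For equal weights, (A1)–(A4) are the hypotheses of [6]. By Lemma 2.1, (A5) implies (A2), and under (A1)–(A3),
$$S=\{z\in C:\langle F(y),y-z\rangle_r\ge0\ \ \forall y\in C\}.$$
Hence $S$ is closed and convex. Let $x^*$ be its element of least $r$-norm.

We now recall the method of [6]. It makes no use of $r$.

**Algorithm 3.1** [6]

**Initialization.** Take $y_0,x_1\in H$, $\tau,\mu\in(0,1)$, $\gamma>0$, $\phi_n\ge\phi>1$, $\beta_n\ge\beta>0$, and $\psi_n\in(0,1)$ with $\psi_n\to0$ and $\sum\psi_n=\infty$. Repeat the following for $n=1,2,\dots$

**Step 1.** Put $y_n=(1-1/\phi_n)x_n+y_{n-1}/\phi_n$ and $w_n=(1-\psi_n)y_n$.

**Step 2.** Put $\bar y_n=P_C(w_n-\lambda_nF(w_n))$, with $\lambda_n$ the first of $\gamma,\gamma\tau,\gamma\tau^2,\dots$ for which
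$$\lambda_n\|F(w_n)-F(\bar y_n)\|\le\mu\|w_n-\bar y_n\|.\tag{3.1}$$

**Step 3.** Put $x_{n+1}=w_n-\beta_nd_n$, where
$$u_n=w_n-\bar y_n,\qquad e_n=\lambda_n(F(w_n)-F(\bar y_n)),\qquad d_n=u_n-e_n.$$

**Remark 3.2.** The initialization in [6] puts no upper bound on $\mu$ or $\beta_n$, but the proof there uses $\mu<1$ and $\beta_n\le1$. We omit the stopping test, which acts only when $\bar y_n\in S$. Under (A3) we have $\min\{\gamma,\tau\mu/L\}\le\lambda_n\le\gamma$, and $\lambda_n=\gamma$ if $\gamma L\le\mu$.

Eliminating $x_{n+1}$ gives
$$y_{n+1}=(1-a_n)y_n-b_nd_n,\qquad a_n=\Big(1-\frac1{\phi_{n+1}}\Big)\psi_n,\quad b_n=\Big(1-\frac1{\phi_{n+1}}\Big)\beta_n.\tag{3.2}$$
Here $\sum a_n=\infty$ and $b_n\ge\underline b:=(1-1/\phi)\beta$. By Lemma 2.1(i), for every weight vector $\rho$,
$$\langle d_n-\lambda_nF(\bar y_n),\bar y_n-y\rangle_\rho=\langle u_n-\lambda_nF(w_n),\bar y_n-y\rangle_\rho\ge0,\quad\forall y\in C.\tag{3.3}$$

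Set
$$Q_n=2b_n\langle u_n,d_n\rangle_r-b_n^2\|d_n\|_r^2,\qquad\omega_n=\psi_n^2\|y_n\|_r^2.$$
The usual convergence proof needs $Q_n\ge c\|u_n\|_r^2$ at every step. The first lemma shows that a summed version is enough.

**Lemma 3.1.** *Assume (A1)–(A3) and one of (A4), (A5). Suppose that $\{b_n\}$ is bounded and that there are $c,K>0$ and $n_0$ with*
$$\sum_{n=k}^l\big(c\|u_n\|_r^2-Q_n\big)\le K\|u_k\|_r^2+K\sum_{n=k}^{l+1}\omega_n,\qquad n_0\le k\le l.\tag{3.4}$$
*Then $x_n\to x^*$ strongly.*

*Proof.* Let $E_n=\|y_n-x^*\|_r^2$. By (3.3) and (A2), $\langle d_n,w_n-x^*\rangle_r\ge\langle d_n,u_n\rangle_r$. Also $(1-a_n)y_n=w_n+(\psi_n-a_n)y_n$, and $\|d_n\|_r\le2\sqrt\kappa\|u_n\|_r$ by (3.1). Hence, for some constant $K_1$,
$$\begin{aligned}E_{n+1}&\le\|(1-a_n)y_n-x^*\|_r^2-Q_n+2b_n\psi_n\|y_n\|_r\|d_n\|_r\\&\le(1-a_n)E_n+a_n\big(\|x^*\|_r^2-\|y_n\|_r^2\big)-Q_n+\tfrac c4\|u_n\|_r^2+K_1\omega_n.\end{aligned}\tag{3.5}$$

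For $k\ge n_0$ define
$$V_k=\sup_{l\ge k-1}\Big\{\sum_{n=k}^l\big(c\|u_n\|_r^2-Q_n\big)-K\sum_{n=k}^{l+1}\omega_n\Big\}.$$
The choice $l=k-1$ and (3.4) bound $V_k$ from below and above. Restricting the supremum to $l\ge k$ compares it with $V_{k+1}$. Thus
$$-K\omega_k\le V_k\le K\|u_k\|_r^2,\qquad V_{k+1}\le V_k+Q_k-c\|u_k\|_r^2+K\omega_k.\tag{3.6}$$
Put $\Gamma_n=E_n+V_n$ and $K_2=(K+K_1)/(1-1/\phi)$. Once $Ka_n\le c/4$, (3.5) and (3.6) give
$$\Gamma_{n+1}\le(1-a_n)\Gamma_n+a_n\sigma_n,\qquad\sigma_n=\|x^*\|_r^2-(1-K_2\psi_n)\|y_n\|_r^2-\frac c{2a_n}\|u_n\|_r^2.$$

Suppose that $\sigma_n\ge\eta>0$ along a subsequence. Along it, $\{y_n\}$ is bounded and $u_n\to0$. Passing to a further subsequence, $y_n\rightharpoonup z$ with $\|z\|_r^2\le\|x^*\|_r^2-\eta$. Then $\bar y_n\rightharpoonup z\in C$ and $d_n/\lambda_n\to0$. By (3.3),
$$\limsup\langle F(\bar y_n),\bar y_n-y\rangle_\rho\le0$$
along this subsequence, for all $y\in C$ and all $\rho$. Under (A4), the choice $\rho=(1,\dots,1)$ gives $z\in S$. Under (A5), the choice $\rho=r$ gives $\langle F(y),z-y\rangle_r\le0$, so $z\in S$ by Lemma 2.1(iii). Both cases contradict the definition of $x^*$.

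Therefore $\limsup\sigma_n\le0$. Lemma 2.2, applied to positive parts, gives $\limsup\Gamma_n\le0$. Since
$$E_n\le\Gamma_n+2K\psi_n^2(E_n+\|x^*\|_r^2),$$
we obtain $y_n\to x^*$, and so $w_n\to x^*$. Finally, $x^*=P_C(x^*-\lambda_nF(x^*))$ implies $\|u_n\|\le(2+\gamma L)\|w_n-x^*\|\to0$. As $\{\beta_n\}$ is bounded, $x_{n+1}=w_n-\beta_nd_n\to x^*$. ∎

The next lemma combines Lipschitz continuity in one norm with monotonicity in another.

**Lemma 3.2.** *Assume (A3) and (A5), and let $0<\varepsilon\le1$. There are weights $\rho$ with $4^{-\varepsilon N}r_i\le\rho_i\le r_i$ such that $\Phi=F+18L\,I$ satisfies*
$$\|\Phi(x)-\Phi(y)\|_\rho^2\le\frac{36L}\varepsilon\langle\Phi(x)-\Phi(y),x-y\rangle_\rho,\quad\forall x,y\in H.\tag{3.7}$$

*Proof.* Group the blocks by scale, and number the groups $1,\dots,N$ in increasing order. Let $\nu(i)$ be the group of block $i$. Put
$$\rho_i=4^{-\varepsilon\nu(i)}r_i,\qquad R=\operatorname{diag}(\sqrt{r_i}),\qquad D=\operatorname{diag}(2^{\nu(i)}).$$

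First let $H$ be finite-dimensional and let $F=A$ be linear. Write $B=RAR^{-1}$ as an $N\times N$ block matrix. If $\nu(i)=k\le l=\nu(j)$, then $\sqrt{r_i/r_j}\le4^{1+k-l}$. This gives the first of the bounds
$$\|B_{kl}\|\le4^{1+k-l}L\quad(k\le l),\qquad\|B_{kl}\|\le9L\quad(k>l).\tag{3.8}$$
For the second, $B+B^*$ is positive semidefinite by (A5), and its diagonal blocks have norm at most $8L$. Hence all its blocks do, and $\|B_{kl}\|\le8L+\|B_{lk}\|\le9L$ for $k>l$.

The blocks of $D^{-1}BD$ are $2^{l-k}B_{kl}$. Summing over block diagonals,
$$\|D^{-1}BD\|\le4L\sum_{j\ge0}2^{-j}+9L\sum_{j\ge1}2^{-j}=17L.$$

Complexify $H$, fix a vector $v$, and let
$$B_z=D^{-z}BD^z,\qquad x_z=(18L\,I+B_z)^{-1}v=D^{-z}(18L\,I+B)^{-1}D^zv.$$
The function $z\mapsto x_z$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Since $D^{it}$ is unitary, $B_z$ is unitarily equivalent to $B_{\operatorname{Re}z}$. On $\operatorname{Re}z=0$ we thus have $\operatorname{Re}\langle x_z,v\rangle\ge0$. On $\operatorname{Re}z=1$ we have $\|B_z\|\le18L$, so
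$$\|v\|^2=(18L)^2\|x_z\|^2+36L\operatorname{Re}\langle B_zx_z,x_z\rangle+\|B_zx_z\|^2\le36L\operatorname{Re}\langle x_z,v\rangle.$$
By Lemma 2.3, $36L\operatorname{Re}\langle x_z,v\rangle\ge\|v\|^2\operatorname{Re}z$ throughout the strip. Taking $z=\varepsilon$ and $v=D^{-\varepsilon}R\,\Phi(x-y)$ gives (3.7), because $D^{-\varepsilon}R=\operatorname{diag}(\sqrt{\rho_i})$.

The weights $\rho$ do not depend on the mapping. For smooth $F$ in finite dimension, apply the linear case to $A=\int_0^1F'(y+t(x-y))\,dt$, which satisfies (A3) and (A5). Mollification preserves both conditions, so smoothness can be dropped.

In general, let $Z_i\subset H_i$ be spanned by the $i$th components of $x,y,F(x),F(y)$, and put $Z=\prod Z_i$. The mapping $P_ZF|_Z$ satisfies (A3) and (A5) and agrees with $F$ at $x$ and $y$. The finite-dimensional case applies to it. ∎

We next bound the corrections $e_n$ on average. Define $\pi_n$ by $w_{n+1}-w_n=-b_n(d_n-\pi_n)$. By (3.2),
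$$b_n\pi_n=(\psi_n-a_n)y_n-\psi_{n+1}y_{n+1}.\tag{3.9}$$

**Lemma 3.3.** *Let $\delta=10^{-3}$ and $0<h\le\delta$. Suppose that $\lambda_n=\gamma$ and $b_n\le1$ for all $n$, and that for some weights $\rho$ the mapping $G=\gamma F+hI$ satisfies*
$$\|Gx-Gy\|_\rho^2\le\delta\langle Gx-Gy,x-y\rangle_\rho,\quad\forall x,y\in H.\tag{3.10}$$
*Then, for all $k\le l$,*
$$\sum_{n=k}^lb_n\|e_n\|_\rho^2\le\frac h2\sum_{n=k}^lb_n\|u_n\|_\rho^2+\|u_k\|_\rho^2+\sum_{n=k}^lb_n\|\pi_n\|_\rho^2.\tag{3.11}$$

*Proof.* In this proof all norms and inner products carry the weights $\rho$. By (3.10), $G$ is monotone and $\delta$-Lipschitz. For any sequence $\{f_n\}$ write $[f]=\sum_{n=k}^lb_n\|f_n\|^2$. Put
$$f_n=e_n+\pi_n,\quad v_n=u_n-f_n,\quad p_n=\frac{u_{n+1}-u_n}{b_n},\quad g_n=\frac{Gw_{n+1}-Gw_n}{b_n},\quad D_n=-\langle g_n,v_n\rangle.$$
Then $w_{n+1}-w_n=-b_nv_n$ and $\|g_n\|^2\le\delta D_n$.

*Step 1. An estimate for the residual.* Add (3.3) at index $n$ with $y=\bar y_{n+1}$ to (3.3) at index $n+1$ with $y=\bar y_n$. Since $\bar y_{n+1}-\bar y_n=-b_n(v_n+p_n)$, we get
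$$\langle p_n-g_n-hv_n,\ v_n+p_n\rangle\le0.$$
Using $2\langle g_n,p_n\rangle\le D_n+\delta\|p_n\|^2$ and $2\langle v_n,p_n\rangle\le\|v_n\|^2+\|p_n\|^2$, this yields
$$2\langle p_n,v_n\rangle\le-(2-\delta-h)\|p_n\|^2-D_n+3h\|v_n\|^2.$$
Also $2\langle p_n,f_n\rangle\le\frac14\|p_n\|^2+4\|f_n\|^2$ and $\|v_n\|^2\le2\|u_n\|^2+2\|f_n\|^2$. Therefore
$$\frac{\|u_{n+1}\|^2-\|u_n\|^2}{b_n}=2\langle p_n,v_n+f_n\rangle+b_n\|p_n\|^2\le-\tfrac12\|p_n\|^2-D_n+5\|f_n\|^2+6h\|u_n\|^2.$$
Multiplying by $b_n$ and summing,
$$\Lambda:=\|u_{l+1}\|^2+\sum_{n=k}^lb_n\big(D_n+\tfrac12\|p_n\|^2\big)\le\|u_k\|^2+5[f]+6h[u].\tag{3.12}$$

*Step 2. Comparison of $\bar y_n$ with later iterates.* For $k\le n\le l$, let
$$J_n=\{j:\ n\le j\le l,\ b_n+\dots+b_{j-1}<1\},$$
where the empty sum is zero. Put $\chi_n=1$ if $b_n+\dots+b_l<1$, and $\chi_n=0$ otherwise. Since $b_j\le1$,
$$\sum_{j\in J_n}b_j\le2,\qquad\sum_{n:\,j\in J_n}b_n\le2,\qquad\sum_{n=k}^lb_n\chi_n\le1.\tag{3.13}$$
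With $\xi_j=\sqrt{\delta D_j}+\delta\|p_j\|+\delta\|f_j\|$, we claim that
$$\|Gw_n-G\bar y_n\|\le\sum_{j\in J_n}b_j\xi_j+\chi_n\delta\|u_{l+1}\|.\tag{3.14}$$

If $\chi_n=1$, then $J_n=\{n,\dots,l\}$. The left side of (3.14) is at most $\delta\|u_n\|$, and $\|u_n\|\le\|u_{l+1}\|+\sum_{J_n}b_j\|p_j\|$. So the claim holds.

If $\chi_n=0$, put $b_j'=b_j$ for $j\in J_n$, except that the last of these numbers is reduced, if necessary, to make $\sum_{J_n}b_j'=1$. The point $\hat w=w_n-\sum_{J_n}b_j'v_j$ lies on the segment $[w_j,w_{j+1}]$ with $j=\max J_n$. Moreover,
$$\|\hat w-\bar y_n\|=\Big\|\sum_{J_n}b_j'(u_n-u_j+f_j)\Big\|\le\sum_{J_n}b_j(\|p_j\|+\|f_j\|).$$
For any $j$ and any $w\in[w_j,w_{j+1}]$, (3.10) and monotonicity give
$$\|Gw-Gw_j\|^2\le\delta\langle Gw-Gw_j,w-w_j\rangle\le\delta\langle Gw_{j+1}-Gw_j,w_{j+1}-w_j\rangle=\delta b_j^2D_j.$$
Hence $\|G\hat w-Gw_n\|\le\sum_{J_n}b_j\sqrt{\delta D_j}$. Together with $\|G\hat w-G\bar y_n\|\le\delta\|\hat w-\bar y_n\|$, this proves (3.14).

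*Step 3. Summation.* We have $e_n=Gw_n-G\bar y_n-hu_n$. By (3.13), (3.14) and the Cauchy–Schwarz inequality,
$$[e]\le3h^2[u]+3\delta^2\|u_{l+1}\|^2+12\sum_{j=k}^lb_j\xi_j^2\le3h^2[u]+36\delta\Lambda+36\delta^2[f].$$
Inserting (3.12) and using $h\le\delta=10^{-3}$ gives
$$[e]\le\tfrac h4[u]+\tfrac1{25}\|u_k\|^2+\tfrac15[f].$$
Since $[f]\le2[e]+2[\pi]$, (3.11) follows. ∎

We can now prove the two convergence theorems.

**Theorem 3.1.** *Assume (A1), (A3) and (A5). Let $b_n\le1$ for all $n$, which holds in particular if $\beta_n\le1$. If*
$$\gamma L\le\min\Big\{\mu,\ 10^{-5}\,\frac{\ln(N+1)}N\Big\},$$
*then Algorithm 3.1 satisfies $x_n\to x^*$ strongly.*

*Proof.* Here $\lambda_n=\gamma$. Put $h=18\gamma L$ and $\varepsilon=2000h$. Then $h\le10^{-3}$ and $\varepsilon\le0.36\ln(N+1)/N\le1$. Since $0.36\ln4<\frac12$ and $\ln(N+1)\le N/\sqrt{N+1}$,
$$4^{\varepsilon N}\le\sqrt{N+1},\qquad4^{\varepsilon N}h\le1.$$
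Take $\rho$ from Lemma 3.2. The mapping $G=\gamma\Phi=\gamma F+hI$ satisfies (3.10), because $36\gamma L/\varepsilon=10^{-3}$. As $\|\cdot\|_\rho^2\le\|\cdot\|_r^2\le4^{\varepsilon N}\|\cdot\|_\rho^2$, Lemma 3.3 gives
$$\sum_{n=k}^lb_n\|e_n\|_r^2\le\frac12\sum_{n=k}^lb_n\|u_n\|_r^2+\sqrt{N+1}\Big(\|u_k\|_r^2+\sum_{n=k}^lb_n\|\pi_n\|_r^2\Big).$$
From $b_n\le1$ we get
$$Q_n\ge b_n\big(2\langle u_n,d_n\rangle_r-\|d_n\|_r^2\big)=b_n\big(\|u_n\|_r^2-\|e_n\|_r^2\big).\tag{3.15}$$
By (3.9), $b_n\|\pi_n\|_r^2\le2(\omega_n+\omega_{n+1})/\underline b$. Thus (3.4) holds with $c=\underline b/2$ and a suitable $K$, and Lemma 3.1 applies. ∎

**Remark 3.3.** The proof also covers (1.2) with $\inf\beta_n>0$, $\beta_n\le1$ and $\gamma L\le10^{-5}\ln(N+1)/N$. This is (3.2) with $\psi_n=a_n=0$ and $b_n=\beta_n$. For any $z\in S$ in place of $x^*$, we obtain $\Gamma_{n+1}\le\Gamma_n-c\|u_n\|_r^2$ and $0\le V_n\le K\|u_n\|_r^2$. Hence $u_n\to0$, the $r$-distance to $z$ converges, and all weak cluster points lie in $S$, as in Lemma 3.1. By Opial's lemma [16], these facts give weak convergence to a solution.

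**Remark 3.4.** The constant $10^{-5}$ is not optimized. By (3.8) and the reductions in Lemma 3.2, $F$ is $9NL$-Lipschitz in the $r$-norm. So (3.15) and Lemma 3.1 also give convergence when $\gamma L\le\mu$ and $\gamma L<1/(9N)$. This bound is numerically better for practical values of $N$, but it misses the true order by a logarithm.

**Theorem 3.2.** *Assume (A1)–(A4), and let $\gamma>0$ be arbitrary. If $\limsup b_n<b^*$, with $b^*$ given by (1.3), then Algorithm 3.1 satisfies $x_n\to x^*$ strongly.*

*Proof.* Put $s_-=\mu/\sqrt\kappa$ and $s_+=\mu\sqrt\kappa$. After multiplying $r$ by a constant, all weights lie in $[s_-,s_+]$. For vectors $u,d$ and real $s$, expansion gives
$$\begin{aligned}&s\big(2\langle u,d\rangle-b^*\|d\|^2\big)+\|u-d\|^2-\mu^2\|u\|^2\\&\qquad=(1-\mu^2)\Big\|u-\frac{1-s}{1-\mu^2}d\Big\|^2+\frac{(s-s_-)(s_+-s)}{1-\mu^2}\|d\|^2.\end{aligned}\tag{3.16}$$
Apply this to the $i$th blocks of $u_n,d_n$ with $s=r_i$, sum over $i$, and use (3.1). The result is $2\langle u_n,d_n\rangle_r\ge b^*\|d_n\|_r^2$, so $Q_n\ge b_n(b^*-b_n)\|d_n\|_r^2$. Since $\|d_n\|\ge(1-\mu)\|u_n\|$, there is $c>0$ with $Q_n\ge c\|u_n\|_r^2$ for all large $n$. Lemma 3.1 applies. ∎

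## 4. Examples

This section shows that the order in Theorem 3.1 and the constant in Theorem 3.2 are optimal. Its auxiliary symbols are independent of those in the preceding proofs. For $\sigma>0$ put
$$z_1=1+\sigma,\qquad z_2=-\sigma,\qquad\eta=\sigma(1+\sigma),$$
so that $z_1+z_2=1$ and $z_1z_2=-\eta$.

**Lemma 4.1.** *Let $T$ be a linear mapping on $\mathbb R^m$, and split the coordinates as $X=(X',X'')$. Suppose that $Y_1,Y_2$ satisfy $Y_1'=Y_2'=\xi\ne0$, $(TY_i)''=z_iY_i''$, and*
$$\frac{z_1^2(TY_1)'-z_2^2(TY_2)'}{z_1-z_2}=(1+\eta)\xi.\tag{4.1}$$
*Then there is $X\ne0$ such that $\bar Y=(0,(X-TX)'')$ satisfies $(I-T)(X-\bar Y)=-\eta X$.*

*Proof.* Put
$$X=\frac{z_1Y_1-z_2Y_2}{z_1-z_2},\qquad U=\frac{z_1^2Y_1-z_2^2Y_2}{z_1-z_2}.$$
Then $X'=U'=\xi$ and $(TX)''=U''$, so $U=X-\bar Y$. The identity $z_i(1-z_i)=-\eta$ gives $(U-TU)''=-\eta X''$, and (4.1) gives $(U-TU)'=-\eta X'$. ∎

Suppose in addition that $T=\gamma F$, that $C$ is a cone with $P_C(X-TX)=\bar Y$, and that $\lambda_n=\gamma$. Starting from $y_0=x_1=X$, induction gives $d_n=-\eta w_n$ and
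$$y_{n+1}=\big(1-a_n+\eta b_n(1-\psi_n)\big)y_n,\qquad x_{n+1}=(1+\eta\beta_n)w_n.\tag{4.2}$$
The factors in the first formula are positive and eventually exceed $1+\eta\underline b/2$. So $\|x_n\|\to\infty$ at least geometrically, **for every admissible choice of $\{\beta_n\}$, $\{\phi_n\}$ and $\{\psi_n\}$**. The same holds for (1.2) with Tseng's coefficient. When $\gamma L<1$ it also holds with He's coefficient, which is a positive constant along the ray.

In the first two examples, $M\ge400$ is an integer and
$$\alpha=\frac{7\ln M}M\le\frac18,\qquad\sigma=\alpha^2,\qquad g=\frac{1+\alpha+\alpha^2}{1-\alpha+\alpha^2}.$$
Since $(1+\alpha)^2(1-\alpha+\alpha^2)=1+\alpha+\alpha^3+\alpha^4$ and $(1+\alpha)^M\ge e^{15\alpha M/16}\ge M^6$, we have
$$g\ge(1+\alpha)^2,\qquad\alpha^6(1+\alpha)^M\ge16.\tag{4.3}$$

**Example 4.1.** *Let $42(\ln M)/M\le\mu$, $m=2M+2$ and $C=\mathbb R^m_+$. There is a linear mapping $F$, $r$-monotone for weights of ratio $4^{M+1}$, with $S=\{0\}$ and $\gamma L\le42(\ln M)/M$, for which Algorithm 3.1 diverges as in (4.2).*

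*Proof.* Use coordinates $X=(p,q,v_1,\dots,v_M,k_1,\dots,k_M)$. Give weight $1$ to $p$, weight $4^{M+1}$ to $q$, and weight $4^j$ to $v_j$ and $k_j$. Write $s_j=p+v_1+\dots+v_j$ and $k_{M+1}=q$. For a number $t\in(0,1)$ to be chosen, define
$$\begin{aligned}(TX)_p&=\alpha(2p-tk_1),&(TX)_q&=2\alpha(q+s_M),\\(TX)_{v_j}&=\alpha(v_j+2s_{j-1}),\quad&(TX)_{k_j}&=\alpha(k_j-k_{j+1}).\end{aligned}\tag{4.4}$$
Set $\gamma F=R^{-1}TR$, where $R=\operatorname{diag}(\sqrt{r_i})$. Each $C_i$ will be one of the half-lines $\pm[0,\infty)$. Changing signs of coordinates at the end turns $C$ into $\mathbb R^m_+$.

*The hypotheses.* Telescoping gives
$$\frac{\langle TX,X\rangle}\alpha=(s_M+q)^2+\Big(p^2-tpk_1+\frac{k_1^2}2\Big)+\frac{q^2}2+\frac12\sum_{j=1}^M(k_j-k_{j+1})^2\ge0,\tag{4.5}$$
so $F$ is $r$-monotone. If $x\in S$ and $X=Rx$, then $X_i(TX)_i=0$ for all $i$. By (4.5), $p$, $q$ and all $k_j$ vanish, and then $v_1,v_2,\dots$ vanish in turn. Hence $S=\{0\}$.

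The matrix $T/\alpha$ is a sum of two matrices. The first acts on $(p,v_1,\dots,v_M,q)$ and has $1$ on the diagonal and $2$ below it. The second acts on $(p,k_1,\dots,k_M,q)$ and has $1$ on the diagonal and $-t$ or $-1$ on the superdiagonal. After conjugation by $R$, their norms are at most $1+2\sum_{j\ge1}2^{-j}=3$ and $1+2=3$. Thus $\gamma L\le6\alpha\le\mu$ and $\lambda_n=\gamma$. Since $R$ commutes with $P_C$, the iteration in the variables $X=Rx$ has the same form, with $T$ in place of $\gamma F$.

*The divergent ray.* Take $X'=(p,q)$. For $z\ne\alpha$ and given $Y'=(p,q)$, the equation $(TY)''=zY''$ has a unique solution, determined by
$$s_j=\frac{z+\alpha}{z-\alpha}s_{j-1},\qquad k_j=\frac\alpha{\alpha-z}k_{j+1}.\tag{4.6}$$
Therefore the left side of (4.1) equals $\begin{pmatrix}2\alpha&tA\\B&2\alpha\end{pmatrix}\xi$, where
$$A=\frac\alpha{1+2\sigma}\Big[\frac{\alpha^4}{(1+\alpha)^M}-z_1^2\Big(\frac{-\alpha}{1-\alpha+\alpha^2}\Big)^M\Big],\qquad B=\frac{2\alpha}{1+2\sigma}\Big[z_1^2g^M-\sigma^2\Big(\frac{\alpha-1}{\alpha+1}\Big)^M\Big].$$
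Since $z_1^2-\sigma^2=1+2\sigma$, we have $B\ge2\alpha g^M$. The bounds $\alpha/(1-\alpha+\alpha^2)\le2\alpha/(1+\alpha)$ and $z_1^2(2\alpha)^M\le\alpha^4/8$ give $A\ge\frac12\alpha^5(1+\alpha)^{-M}$. By (4.3), $AB\ge16$. Hence
$$t=\frac{(1+\eta-2\alpha)^2}{AB}$$
lies in $(0,1)$, and for this $t$ the matrix has the eigenvalue $2\alpha+\sqrt{tAB}=1+\eta$. Lemma 4.1 now supplies $X$ and $\bar Y$.

For the coordinates $p$ and $q$, choose $C_i$ to contain $-(X-TX)_i$. For the others, choose it to contain $(X-TX)_i$. Then $P_C(X-TX)=\bar Y$, and (4.2) follows. ∎

The logarithm has a simple origin in this example. The $v$-chain amplifies by $g^M$, the $k$-chain returns the signal with the factor $(1+\alpha)^{-M}$, and joining the chains costs $\alpha^6$. Divergence therefore occurs once $\alpha M$ is a sufficiently large multiple of $\ln(1/\alpha)$. The next example joins the chains by nonlinear functions and needs no constraints.

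**Example 4.2.** *On $C=H=\mathbb R^{2M}$ there is a mapping $F$, $r$-monotone for weights of ratio $4^{M-1}$, with $F(0)=0$ and $\gamma L\le42(\ln M)/M$, for which the extragradient method with step $\gamma$ has a geometrically divergent orbit.*

*Proof.* Keep only the coordinates $v_j,k_j$, their weights, and the second line of (4.4). In that line substitute
$$p=f(k_1),\qquad q=\tilde f(\Sigma),\qquad\Sigma=v_1+\dots+v_M,$$
where $f$ is $\frac12$-Lipschitz, $\tilde f$ is $1$-Lipschitz, and $f(0)=\tilde f(0)=0$. Put $\gamma F(x)=R^{-1}T(Rx)$. With $\Delta$ denoting differences between two points,
$$\frac{\langle\Delta T,\Delta X\rangle}\alpha\ge(\Delta\Sigma)^2+2\Delta p\,\Delta\Sigma+\frac{(\Delta k_1)^2-(\Delta q)^2}2\ge\frac12\big(|\Delta\Sigma|-|\Delta k_1|\big)^2\ge0.$$
So $F$ is $r$-monotone. The linear part of $\gamma F$ has norm at most $3\alpha$. Each of the two nonlinear terms has Lipschitz constant at most $\alpha(\sum_{j\ge0}4^{-j})^{1/2}$. Hence $\gamma L\le6\alpha$.

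Let $v$ solve the first recursion in (4.6) with $z=z_1$ and $p=p_0:=\sigma^2/4$. Let $k$ solve the second with $z=z_2$ and $q=q_0:=(1+\alpha)^M$. Then $k_1=1$, and the entries of $v$ have sum $\Sigma_0=p_0(g^M-1)$. Put $\zeta=1+\eta$ and prescribe, for $n\in\mathbb Z$,
$$f(\zeta^n)=\zeta^np_0,\qquad f(z_1\zeta^n)=z_2\zeta^np_0,\qquad\tilde f(\Sigma_0)=q_0,\qquad\tilde f(z_2\Sigma_0)=z_1q_0.$$

Interpolate $f$ linearly between its nodes and set $f=0$ on $(-\infty,0]$. The nodes $\zeta^n<z_1\zeta^n<\zeta^{n+1}$ are at least $\sigma^2\zeta^n$ apart, and consecutive values differ by at most $2\zeta^np_0$. So $f$ is $\frac12$-Lipschitz. Take $\tilde f$ linear on each half-line. By (4.3), its slopes have modulus at most
$$\frac{2q_0}{\sigma\Sigma_0}\le\frac{16}{\alpha^6(1+\alpha)^M}\le1.$$

For $X_n=\zeta^n(v,k)$ we now have
$$T(X_n)=\zeta^n(z_1v,z_2k),\qquad X_n-T(X_n)=\zeta^n(z_2v,z_1k),\qquad T(X_n-T(X_n))=-\eta X_n.$$
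Thus $X_{n+1}=X_n-T(X_n-T(X_n))$, and $\{R^{-1}X_n\}$ is the required orbit. ∎

**Theorem 4.1.** *Fix the parameters and sequences of Algorithm 3.1, with $b_n\le1$. Let $h_m$ be the supremum of all $h$ such that the algorithm converges to a solution, from all initial points, on every problem with at most $m$ blocks that satisfies (A1), (A3) with $\gamma L\le h$, and (A5) for some weights. Define $\tilde h_\kappa$ in the same way, with any number of blocks and weights of ratio at most $\kappa$. For all sufficiently large $m$ and $\kappa$,*
$$10^{-5}\,\frac{\ln m}m\le h_m\le100\,\frac{\ln m}m,\qquad10^{-5}\,\frac{\ln\ln\kappa}{\ln\kappa}\le\tilde h_\kappa\le100\,\frac{\ln\ln\kappa}{\ln\kappa}.$$
*The same bounds hold for weak convergence of Tseng's method, and for weak convergence of the extragradient method on problems with $C=H$.*

*Proof.* The function $\ln(N+1)/N$ is decreasing, and $N\le\min\{m,\ln\kappa\}$ for large $\kappa$. So Theorem 3.1 and Remark 3.3 give the lower bounds. For the upper bounds, use Examples 4.1 and 4.2 with $M=\lfloor m/2\rfloor-1$ and with $M=\lfloor\log_4\kappa\rfloor-1$. ∎

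**Remark 4.1.** Every inner product on $\mathbb R^m$ is a weighted one in a suitable orthonormal basis. When $C=\mathbb R^m$, the methods do not depend on that basis. So Theorem 3.1 and Remark 3.3 cover equations that are monotone for an arbitrary unknown inner product, with $\kappa$ its condition number.

Theorem 3.1 assumes monotonicity on all of $H$. It cannot be replaced by (A2), or even by monotonicity on $C$.

**Example 4.3.** *For $m=4$ and arbitrarily small $\gamma L$, Algorithm 3.1 can diverge although (A1)–(A4) hold for some weights.*

*Proof.* Let $0<\sigma\le\alpha\le\mu/2$ and $C=\{0\}\times\mathbb R^3$. Define $T=\gamma F$ by
$$T(v_0,v_1,v_2,v_3)=(-t\alpha v_3,\ \sigma v_1-\alpha v_0,\ \sigma v_2-\alpha v_1,\ \sigma v_3-\alpha v_2),$$
where $0<t<1$. Then $\gamma L\le2\alpha$. For $r_j=(\sigma/\alpha)^{2j}$, the form $\langle Tv,v\rangle_r$ is positive definite on $C$. Hence $S=\{0\}$ and (A1)–(A4) hold. With $X'=v_0$, condition (4.1) reads
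$$\frac{t\alpha^4}{1+2\sigma}\Big((1+\sigma)^2+\frac1{8\sigma}\Big)=1+\eta.$$
For fixed $\alpha$ and small $\sigma$, it has a solution $t\in(0,1)$. Then (4.2) applies. ∎

**Example 4.4.** *Let $\kappa\ge1$ and $\liminf b_n>b^*$. On $C=H=\mathbb R^2$ there is a problem satisfying (A1)–(A4), with weights of ratio $\kappa$, for which $\|x_n\|\to\infty$ from suitable initial points.*

*Proof.* With $s_\pm$ as in Theorem 3.2, take $r=(s_-,s_+)$ and $d=(s_-^{-1/2},s_+^{-1/2})$. Then $\|d\|_r^2=2>b^*$. The set $\mathcal D=\{u:\|u-d\|\le\mu\|u\|\}$ is a disc with $d$ in its interior. The point $u^0$ with components $(1-r_i)d_i/(1-\mu^2)$ satisfies $\langle u^0,d\rangle_r=b^*$. Summing (3.16) over the two coordinates shows that $u^0\in\mathcal D$.

Choose $b$ with
$$\max\{b^*,0\}<b<\min\{2,\liminf b_n\}$$
such that none of the numbers $t_n=1-a_n-2(1-\psi_n)b_n/b$ is zero. The line $\langle u,d\rangle_r=b$ meets the interior of $\mathcal D$, so it contains a point $u\in\mathcal D$ that is not parallel to $d$. The vectors $w=bd/2$ and $\bar y=w-u$ are nonzero and $r$-orthogonal.

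Let $J$ be the linear mapping with $Jw=-\bar y$ and $J\bar y=(\|\bar y\|_r^2/\|w\|_r^2)w$. It is invertible, and $\langle Jx,x\rangle_r=0$ for all $x$. Choose $c>0$ with $cJ\bar y=d$. Put $F(0)=0$ and, for $x=\xi_1w+\xi_2\bar y\ne0$,
$$\gamma F(x)=\chi x+\big(\chi+c(1-\chi)\big)Jx,\qquad\chi=\frac{\xi_1^2}{\xi_1^2+\xi_2^2}.$$
This mapping is smooth away from $0$ and satisfies $F(sx)=sF(x)$ for real $s$, so it is Lipschitz. For $x\ne0$ we have $\langle F(x),x\rangle_r\ge0$ and $\langle F(x),Jx\rangle_r>0$. Hence $S=\{0\}$ and (A1)–(A4) hold.

Since $\gamma F(w)=u$, $\gamma F(\bar y)=d$ and $u\in\mathcal D$, the line search accepts $\gamma$ at every multiple of $w$. At such points $d_n=(2/b)w_n$. From $y_0=x_1=w$ we obtain $y_{n+1}=t_ny_n$, where $\limsup t_n<-1$. So $\|y_n\|\to\infty$. Finally $x_{n+1}=(1-2\beta_n/b)w_n$, and $\beta_n\ge b_n>b$ for large $n$. Therefore $\|x_n\|\to\infty$. ∎

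For $\kappa=1$, Theorem 3.2 and Example 4.4 locate the limit of the theorem of [6] under its own hypotheses. It holds when $\limsup b_n<2/(1+\mu)$, which is the relaxation bound of [7], and it fails when $\liminf b_n>2/(1+\mu)$.

## 5. Conclusions

On product sets, the method of Xue, Song and Wang solves Lipschitz weighted monotone problems without knowing the weights. The largest value of $\gamma L$ that guarantees this has order $(\log m)/m$ in the number of blocks and $(\log\log\kappa)/\log\kappa$ in the ratio of the weights. No choice of the preassigned sequences improves either order.

Under the weighted form of the non-monotone condition of [6], the weights matter much more. The exact threshold is (1.3), and no admissible sequence guarantees convergence once $\sqrt\kappa+1/\sqrt\kappa\ge2/\mu$. We have not determined the best constants in Theorem 4.1, or the behavior of sequences with $\liminf b_n\le b^*\le\limsup b_n$.

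## References

1. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
2. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
3. B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
4. C. J. Zhang, Z. Y. Chu, New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities, *AIMS Math.*, **8** (2023), 23291–23312.
5. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
6. L. Xue, J. Song, S. Wang, A modified projection and contraction method for solving a variational inequality problem in Hilbert spaces, *AIMS Math.*, **10** (2025), 6128–6143.
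7. R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.
8. J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, **33** (1965), 520–534.
9. J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, J. Ziani, Linear last-iterate convergence rates for optimistic learning in harmonic games, arXiv:2610.18560.
10. V. Sharma, Small-gain Nash: Certified contraction to Nash equilibria in differentiable games, arXiv:2512.06791.
11. E. M. Stein, Interpolation of linear operators, *Trans. Amer. Math. Soc.*, **83** (1956), 482–492.
12. E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261.
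13. Y. Cai, A. Oikonomou, W. Zheng, Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228.
14. J. C. Willems, Dissipative dynamical systems part I: General theory, *Arch. Ration. Mech. Anal.*, **45** (1972), 321–351.
15. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.
16. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, 2011.
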